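# The Information Bottleneck of Chain-of-Thought Has a Sharp Threshold at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that reasons with chain-of-thought (CoT) computes a large hidden state at each step but feeds back only a few bits. Recent work proved that this bottleneck lengthens the CoT of one-layer and of constant-precision transformers. It also observed experimentally that success appears abruptly once the feedback is wide enough. We prove such a threshold unconditionally, and locate it up to a factor $1\pm\varepsilon$, for log-precision softmax transformers of any constant depth and width $n^{\Omega(1)}$. For an explicit simulation task whose final state is output in parallel, the best achievable accuracy is $\min\{1,I/S\}\pm\varepsilon$. Here $I$ is the mutual information allowed between the prompt and the CoT, and $S$ is the size of one intermediate state, selected by the depth. The law covers tokens, sampling, filler steps and noisy latent vectors. It implies that with multi-query attention, or with vector-valued prompts, one layer with latent CoT needs nearly $d$ times fewer steps than any fixed number of layers with token CoT, where $d$ is the width.

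## 1 Introduction

Chain-of-thought lets a transformer of bounded depth carry out long computations, because what the last layer finds in one step becomes available to the first layer in the next. Anonymous (n.d.) pointed out that this return path is an *information bottleneck*. A token carries $O(\log n)$ bits, whereas a latent thought (Hao et al., 2024) carries a whole $d$-dimensional vector.

That paper proves that latent CoT can save a factor of about $d$ in two models: one-layer transformers, and constant-precision transformers, whose steps lie in $\mathsf{AC}^0$. Its experiment suggests a more precise statement. A five-layer model simulates the Game of Life, the board is read off its hidden state, and only a narrow projection is passed to the next step. As the projection widens, the model goes abruptly from failure to success, at a point that grows with the board.

**From a Bottleneck to an Exact Law.** *Exactly how much information must pass through the CoT of a multi-layer transformer?* The existing theorems do not answer this. They lose logarithmic factors, so they cannot detect a sharp threshold. They count symbols, so they cannot distinguish an informative CoT from a redundant or noisy one. They also do not apply to multi-layer transformers with logarithmic precision.

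**Why Depth Is the Difficulty.** With several layers, the CoT is no longer the only memory. Later steps attend to the hidden states of earlier ones, and the prompt positions can store precomputed results in their keys and values. Both memories can be polynomially larger than the state being simulated. An exact law must show that together they cannot replace even one percent of the feedback.

### 1.1 Our Contributions

We study a growing cellular automaton, which we call GROWTH. In each of $K$ generations, every cell divides into $\lambda$ children, whose symbols are given by tables in the prompt. The goal is to produce generation $K$. *Accuracy* is the fraction of its cells that are correct, and $S_t$ denotes the number of bits in generation $t$.

The model may deliver its answer in two ways. With *readout*, the answer is read off the hidden states of the CoT positions, as the board is in the experiment above. With a *parallel answer*, the model thinks and then fills blank answer slots in one pass, or answers a follow-up question with one token. For depth $L$, the *critical generation* is $j=K-L$ in the first case and $j=K-L+1$ in the second.

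**Lower Bound on the Information in CoT.** Let $X$ be a random prompt and $Z$ the CoT. The next theorem allows width and CoT length $n^{\Omega(1)}$, arbitrary MLPs, and a key–value (KV) cache of up to $\lambda$ bits per prompt token.

**Theorem 1.1** (informal). *Every such transformer satisfies three bounds.*

- *Its expected accuracy is at most $I(X;Z)/S_j+\varepsilon$.*
- *If it takes $T$ steps of $b$ bits each and $Tb\le(1-2\varepsilon)S_j$, its whole answer is correct with exponentially small probability.*
- *Under the same budget, it answers a random yes/no follow-up question (a parity of $O(1)$ output bits) correctly with probability at most $1/2+\varepsilon$.*

**The Bound Is Attained.** Matching constructions exist at every depth.

**Theorem 1.2** (informal). *With $T$ steps of $b$ bits, an $L$-layer softmax transformer achieves accuracy $\min\{1,Tb/S_j\}-\varepsilon$. It makes no errors once $Tb\ge(1+\varepsilon)S_j$.*

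So the critical bandwidth is $S_j/T$ bits per step, with leading constant one. If the thoughts pass through a noisy channel, its Shannon capacity takes the place of $b$ (Corollary 4.2).

**Depth Does Not Replace Bandwidth.** An extra layer lowers the threshold by a factor $\Theta(\lambda)$. When the cache is small, we can take $\lambda$ polylogarithmic, far below the gain from latent CoT.

**Corollary 1.3.** *Fix constants $L\ge2$ and $c\ge1$. For each item below there is a task, with $d=n^{\Omega(1)}$, on which the latent model makes no errors and the token model needs the stated number of steps to reach expected accuracy $1/2$.*

- *(Readout, multi-query attention.) One layer of width $d$ with a polylogarithmic cache per token takes $O(1)$ latent steps. With $L$ layers, width $d^c$ and a cache of $\log^c n$ bits per token, token CoT needs $d/\mathsf{polylog}(n)$ steps.*
- *(Readout, vector-valued prompts.) One multi-head layer of width $d$ takes $\mathsf{polylog}(n)$ latent steps. With $L$ layers and width $d\log^c n$, token CoT needs $d/\mathsf{polylog}(n)$ steps.*
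- *(Parallel answer, unrestricted cache.) $L$ layers of width $d$ take some number $T_0$ of latent steps. With $L$ layers and width $d^c$, token CoT needs $\Omega(T_0d/\log n)$ steps.*

**Scope.** Our task is not the Game of Life, and the exponent in $n^{\Omega(1)}$ decays quickly with $K$ and $1/\varepsilon$. The proof needs either a long answer or a question posed after the thinking. It does not give a threshold for a one-bit question known in advance. For ordinary token prompts with a full multi-head cache, the separation compares models of equal depth.

### 1.2 Additional Related Works

**Lower Bounds for CoT.** Earlier bounds concern one-layer transformers (Peng et al., 2024; Sanford et al., 2024), hard attention (Bavandpour et al., 2025), or an abstraction with constant attention bandwidth (Tomlinson et al., 2026). They bound the number of tokens. We bound their information content, in a regime where attention can move far more bits than the threshold.

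**Latent CoT.** Zhu et al. (2025) give a fast latent algorithm for reachability. Xu & Sato (2025) separate latent from token CoT for log-precision transformers, assuming separations between circuit classes. Chen et al. (2026) bound the information that can be recovered from token and latent traces. Our question is how much information a task forces a trace to contain.

**Techniques.** The closest work is that of Chen, Peng & Wu (2024), who proved unconditional lower bounds for multi-layer decoders without CoT. We take from them the idea of listing tables in reverse order with shrinking sizes. We also take the idea of growing a family of indistinguishable inputs that covers much of the next table. Eliminating a round by multiplying the number of instances goes back to Viola & Wigderson (2009). Conditionally independent copies are a familiar device in information theory (Zhang & Yeung, 1998). Our contribution is an entropy version of this induction. It loses only an additive $O(\varepsilon/K)$ per generation and charges for the entire CoT once, at its mutual information.

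## 2 Preliminary

Logarithms are in base two, and $n$ is the prompt length. Hidden constants may depend on $K$ and $\varepsilon$. We use standard entropy facts, including the inequalities of Fano and Pinsker (Cover & Thomas, 2006).

**Transformers.** Position $i$ holds states $h_i^0,\dots,h_i^L$, where $h_i^0$ is a function of $i$ and the input at $i$. Layer $\ell$ works as follows.

1. Each position $i$ publishes a *cache entry* (its keys and values), which is a function of $h_i^{\ell-1}$.
2. Position $i$ visits the entries of positions $1,\dots,i$ in order and updates an *accumulator*. The update rule may depend on $h_i^{\ell-1}$ and on both positions.
3. The state $h_i^\ell$ is a function of $h_i^{\ell-1}$ and the final accumulator.

All these functions are arbitrary. For softmax attention, the accumulator holds the running numerator and denominator of every head, and optionally the running maximum.

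Let $B$ bound the bit length of an accumulator and of a thought (defined below). Let $\kappa$ bound the total bit length of the $L$ cache entries of a prompt position. The *width* $d$ bounds the model dimension and the total dimension of the heads. At precision $p=O(\log n)$ we have $B=O(dp)$ and $\kappa=O(Ldp)$. In multi-query attention (Shazeer, 2019), all heads share one key and one value of dimension $d_h$, so $\kappa=O(Ld_hp)$.

**CoT.** The prompt $X$ occupies positions $1,\dots,n$. For $i=1,\dots,T$, a *thought* $Z_i$ is drawn from a distribution determined by $h^L_{n+i-1}$ and becomes the input at position $n+i$. Write $Z=(Z_1,\dots,Z_T)$. The *bandwidth* is $b$ if each $Z_i$ ranges over a fixed set of at most $2^b$ values. Token CoT has $b=O(\log n)$, and latent CoT has $b$ up to $dp$.

**Answers.** We consider two interfaces.

- **Readout.** The answer is any function of the hidden states, in all layers, of the $T$ thought positions.
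- **Parallel answer.** After the thoughts we append $A$ *slots* with fixed inputs, by default one per output cell. The answer is any function of $Z$ and the states of the slots.

A follow-up question is modeled by one slot per possible question, each placed at position $n+T+1$ and unable to see the others. Our proofs apply to this variant unchanged. Answer tokens that are generated one at a time count as thoughts. For readout we set $A=0$.

**The Task.** Fix $K\ge2$ and $\varepsilon\in(0,1/2)$. Let $a$ be the least power of two with $a\ge7K/\varepsilon$, and put $\eta=1/a$. The remaining parameters are integers $s\ge1$ and $\lambda\ge2$, and a power of two $M\ge\max\{2^a,s\lambda^K\}$. Define
$$s_t=s\lambda^t,\qquad m_0=aM,\qquad m_{t+1}=m_t^{2a},\qquad \mu_t=\log m_t,\qquad S_t=s_t\mu_t .$$
These choices give
$$\mu_{t+1}=2a\mu_t\ge 2a^2,\qquad S_t\le \eta S_{t+1}/4. \tag{1}$$

**Definition 2.1** (GROWTH). *The input consists of tables $F_0:[s_0]\to[m_0]$ and $F_t:[s_t]\times[m_{t-1}]\to[m_t]$ for $t\in[K]$. The generations are $y_0=F_0$ and*
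$$y_t(v)=F_t\big(v,\;y_{t-1}(\lceil v/\lambda\rceil)\big),\qquad v\in[s_t].$$
*The prompt lists $F_K,F_{K-1},\dots,F_0$ in this order, one entry per token. The desired answer is $y_K$.*

The cells of generation $0$ are called *roots*. We write $F_{>t}$ and $F_{\ge t}$ for the corresponding prefixes of the prompt. Note that $M\le n\le M^{O(1)}$ and $\mu_t=\Theta(\log n)$.

A transformer with $T$ thoughts is **admissible** if
$$\kappa\le\lambda\qquad\text{and}\qquad B(T+A)\le M .$$
We may choose $M$ to be any fixed polynomial in $s\lambda^K$. Admissible models can therefore be polynomially wider, and run polynomially longer, than the size of the answer.

## 3 Lower Bound for Multi-Layer Transformers

Recall that $j=K-L$ for readout and $j=K-L+1$ for a parallel answer.

**Theorem 3.1.** *Let $X$ be a uniformly random prompt, and consider an admissible $L$-layer transformer with $j\ge1$.*

1. *Its expected accuracy is at most $I(X;Z)/S_j+\varepsilon$.*
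2. *If its bandwidth is $b$, its accuracy exceeds $Tb/S_j+\varepsilon$ with probability less than $2^{-\eta^2s}$.*
3. *There is a constant $k=k(\varepsilon)$ with the following property. Let the follow-up question ask for the parity of $k$ independent, uniformly chosen bits of $y_K$, so that $A=S_K^k$. If $Tb\le(1-2\varepsilon)S_j$ and $s\ge\eta^{-2}\log(1/\varepsilon)$, the answer is correct with probability at most $1/2+\varepsilon$.*

We give the main argument here and defer three routine steps to Appendix A. The first step replaces the transformer by a communication model. It plays the role of the laconic model of Anonymous (n.d.), but each party may now hold precomputed information about the parties before it.

**Definition 3.2** (Relay model). *There are players $K,\dots,0$ and a coordinator, Charlie. Player $t$ holds a string $\Gamma_t$, an arbitrary function of $F_{\ge t}$, with $\lambda$ bits per entry of $F_t$.*

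*In a round, Charlie announces his history. Player $K$ sends $M$ bits to player $K-1$, who sends $M$ bits to player $K-2$, and so on. Finally, player $0$ sends $M$ bits to Charlie, who appends them to his history. Each message is a function of the history, the sender's string, and the message the sender just received.*

*An $r$-round protocol has three stages:*

- *an opening round, run with the empty history;*
- *a hint $Z\in\{0,1\}^M$, arbitrarily correlated with $X$, which is appended to the history;*
- *$r$ further rounds.*

*Charlie's output is a function of his final history.*

**Lemma 3.3** (Reduction). *An admissible transformer is simulated exactly by a $(K-j)$-round relay protocol whose hint is its CoT $Z$.*

The core of the paper is the following bound. Let $\mathcal X$ be the set of all prompts.

**Theorem 3.4.** *Fix a $(K-j)$-round relay protocol with $1\le j\le K$. Let $(X,Z)$ have any distribution $\nu$ with $H(X)\ge\log|\mathcal X|-\eta^2s$. Then Charlie's final history $V_K$ satisfies*
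$$H(y_K\mid V_K)\ \ge\ \Big(1-\frac{I(X;Z)}{S_j}-(7K-1)\eta\Big)S_K .$$

Counting bits in a single execution cannot prove this, since one message may be longer than the whole answer. We instead build many correlated executions. They share their messages and the strings $\Gamma_t$, but mostly read different table entries.

A *run* is a pair $(X,Z)$. Define its views $V_0,\dots,V_K$ as follows. For $t<j$, the view $V_t$ is empty. The view $V_j$ consists of the result of the opening round and $Z$. The view $V_{j+i}$ is the history after $i$ further rounds.

The *$t$-coverage* of a random list of $g$ runs, indexed by $\alpha$, is
$$\frac{1}{g\,s_t}\ \mathbb E\,\big|\{(v,y_t^\alpha(v)):v\in[s_t],\ \alpha\in[g]\}\big| .$$
It equals $1$ when no two runs ever agree at a cell of generation $t$. Put $N_t=\eta m_t$, so that $N_0=M$.

**Definition 3.5** (Ensemble). *A $t$-ensemble is a random list of $N_t$ runs with the following properties.*

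- *(E1) Every run has law $\nu$, and all runs have the same $F_{>t}$.*
- *(E2) For each $1\le\tau\le t$, there is a fixed partition of the list into classes of size $N_{\tau-1}$ on which $F_{\ge\tau}$ is constant.*
- *(E3) There is a fixed partition of the list into classes of size $M$ on which $V_t$ is constant.*
- *(E4) If $t<j$, then given all the prompts, the hints are independent and $Z^\alpha$ has law $\nu(\cdot\mid X^\alpha)$.*

Independent lists overlap very little, because they occupy only an $\eta$ fraction of the alphabet.

**Lemma 3.6** (Merging). *Consider $N_t$ runs of law $\nu$ that share $F_{>t}$. Suppose they form equally long sublists that are independent given $F_{>t}$, each with $t$-coverage at least $c$. Then the whole list has $t$-coverage at least $c-2\eta$.*

The next two lemmas form the induction. For a $t$-ensemble with $t<K$, write
$$U=F_{>t+1},\qquad \mathbf Y=(y_{t+1}^\alpha)_{\alpha},\qquad \mathbf V=(V_{t+1}^\alpha)_{\alpha}.$$
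Set $\delta_j=I(X;Z)/S_j$, and $\delta_t=0$ for $t\ne j$.

**Lemma 3.7** (Coverage gives entropy). *A $t$-ensemble with $t$-coverage $c$ satisfies*
$$H(\mathbf Y\mid\mathbf V,U)\ge(c-4\eta-\delta_{t+1})\,N_tS_{t+1}.$$

*Proof.* If $t+1\ge j$, then $V_{t+1}$ arises from $V_t$ by one round, followed by the hint when $t+1=j$. If $t+1<j$, both views are empty. Let $D$ consist of three items.

1. The generation $y_t^\alpha$ of every run. This takes $N_tS_t$ bits.
2. For each class in (E3), the common view $V_t$ and the message that player $t+1$ sends in that round, if there is one. This message depends only on $V_t$ and $F_{>t}$, so it is common to the class. Since $V_t$ has at most $KM$ bits, this item takes at most $(K+1)N_t$ bits.
3. The strings $\Gamma_t,\dots,\Gamma_0$ of all runs. By (E2), for $\tau\ge1$ it suffices to list $N_t/N_{\tau-1}$ copies of $\Gamma_\tau$, each of $\lambda s_\tau m_{\tau-1}$ bits. That is $N_ta\lambda s_\tau$ bits, and the same bound holds for $\tau=0$. The total is at most $2aN_ts_{t+1}$ bits.

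By (1), each item has at most $\eta N_tS_{t+1}$ bits. Hence $H(D)\le3\eta N_tS_{t+1}$.

Let $\Phi=m_tS_{t+1}$ be the bit length of the shared table $F_{t+1}$. In the chain rule $H(X)=\sum_\tau H(F_\tau\mid F_{>\tau})$, each term is at most the bit length of its table. The hypothesis on $H(X)$ therefore gives
$$H(F_{t+1}\mid U)\ge\Phi-\eta^2s .$$

Each distinct pair $(v,y_t^\alpha(v))$ addresses $\lambda$ entries of $F_{t+1}$, and distinct pairs address distinct entries. The string $D$ identifies these entries, and $\mathbf Y$ gives their values. Their expected number is $cN_ts_{t+1}$, so
$$H(F_{t+1}\mid D,\mathbf Y,U)\le\Phi-cN_tS_{t+1}.$$
We also have $H(F_{t+1}\mid U)\le H(D)+H(\mathbf Y\mid D,U)+H(F_{t+1}\mid D,\mathbf Y,U)$. Combining these bounds and using $\eta^2s\le\eta N_tS_{t+1}$, we get
$$H(\mathbf Y\mid D,U)\ge(c-4\eta)N_tS_{t+1}. \tag{2}$$

From $D$ we can simulate players $t,\dots,0$ and finish the round in every run. If $t+1\neq j$, then $\mathbf V$ is a function of $D$, and (2) proves the lemma.

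If $t+1=j$, then $\mathbf V$ is a function of $D$ and the list of hints $\mathbf Z$. In this case $V_t$ is empty, so $D$, $\mathbf Y$ and $U$ are functions of the list of prompts $\mathbf X$. Conditioning on $\mathbf Z$ thus lowers the left side of (2) by
$$I(\mathbf Y;\mathbf Z\mid D,U)\le I(\mathbf X;\mathbf Z)=H(\mathbf Z)-\sum_\alpha H(Z^\alpha\mid X^\alpha)\le N_t\,I(X;Z).$$
The equality uses (E4). The last expression equals $\delta_jN_tS_j$. ∎

**Lemma 3.8** (Entropy gives coverage). *If a $t$-ensemble satisfies $H(\mathbf Y\mid\mathbf V,U)\ge hN_tS_{t+1}$, then there is a $(t+1)$-ensemble with $(t+1)$-coverage at least $h-3\eta$.*

*Proof.* Draw $(U,\mathbf V)$, and then draw $M$ independent copies of the $t$-ensemble conditioned on this value. Call the resulting list of $g=MN_t$ runs a *bundle*. Each copy has the law of the original ensemble. By conditional independence, the array of all generation-$(t+1)$ symbols in the bundle has entropy at least
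$$M\cdot H(\mathbf Y\mid\mathbf V,U)\ge hgS_{t+1}.$$

Let $c$ be the $(t+1)$-coverage of the bundle. We can describe the array in two parts. First, for every run and cell, name the first run that has the same symbol at that cell. Second, list the symbols at their first occurrences. Since $\log g\le2\mu_t=\eta\mu_{t+1}$, the entropy of the array is at most
$$gs_{t+1}\log g+c\,gs_{t+1}\mu_{t+1}\le(\eta+c)\,gS_{t+1}.$$
Hence $c\ge h-\eta$.

Now draw $U$ once, and concatenate $N_{t+1}/g$ bundles drawn independently given $U$. This number is an integer, since $N_{t+1}\ge g$ and both are powers of two. By Lemma 3.6, the coverage is at least $h-3\eta$. It remains to check the four properties.

- (E1) holds by construction.
- For (E2), the classes for $\tau=t+1$ are the copies of the $t$-ensemble. The classes for $\tau\le t$ are inherited from those copies.
- For (E3), a class consists of the runs with the same index $\alpha$ in the $M$ copies of one bundle. They share $V_{t+1}$ because we conditioned on $\mathbf V$.
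- For (E4), suppose $t+1<j$. Then $\mathbf V$ is empty, so all copies are independent given $U$. Since $U$ is part of every prompt, (E4) is inherited. ∎

*Proof of Theorem 3.4.* Draw $F_{>0}$, and then draw $N_0$ runs independently given $F_{>0}$. This is a $0$-ensemble. By Lemma 3.6 with sublists of length one, its $0$-coverage is at least $1-2\eta$.

Apply Lemmas 3.7 and 3.8 alternately, the first $K$ times and the second $K-1$ times. At the last application $U$ is empty, and we have a $(K-1)$-ensemble with
$$H(\mathbf Y\mid\mathbf V)\ge\big(1-2\eta-4K\eta-3(K-1)\eta-\delta_j\big)N_{K-1}S_K .$$
Subadditivity and (E1) give $H(\mathbf Y\mid\mathbf V)\le N_{K-1}H(y_K\mid V_K)$, and the theorem follows. ∎

*Proof of Theorem 3.1, parts 1 and 2.* Any randomness used to sample the final answer is independent of $(X,Z)$, so we may fix it. By Lemma 3.3, the answer is then a function of $V_K$.

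Let $\nu$ be any distribution allowed in Theorem 3.4, and let $\mathsf{acc}_\nu$ be the expected accuracy under $\nu$. Fano's inequality, applied to each cell, gives $H(y_K\mid V_K)\le s_K+(1-\mathsf{acc}_\nu)S_K$. Since $s_K\le\eta S_K$ and $7K\eta\le\varepsilon$, we obtain
$$\mathsf{acc}_\nu\le I_\nu(X;Z)/S_j+\varepsilon. \tag{3}$$
Taking $\nu$ to be the true distribution proves part 1.

For part 2, suppose the event in question has probability at least $2^{-\eta^2s}$. Let $\nu$ be the true distribution conditioned on it. Every prompt has $\nu$-probability at most $2^{\eta^2s}/|\mathcal X|$, so $\nu$ is allowed. We have $I_\nu(X;Z)\le Tb$ and $\mathsf{acc}_\nu>Tb/S_j+\varepsilon$, which contradicts (3). ∎

## 4 Matching Upper Bounds and Separations

Let $\sigma=(S_0+\dots+S_j)/s$. This is the number of bits that one root and its descendants occupy in generations $0,\dots,j$. By (1), $\sigma\le(1+\eta)S_j/s$.

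**Theorem 4.1.** *Let $j\ge1$, $b\ge1$ and $K\le T\le n$. There is an $L$-layer softmax transformer with precision $O(\log n)$ and bandwidth $b$ that, on every prompt, correctly outputs all cells of $y_K$ descending from the first $\min\{q,s\}$ roots, where:*

- *for readout, $q=(T-K)\lfloor b/\sigma\rfloor$, using multi-query attention with $\kappa=O(\log^2n)$ and width $O(b\lambda^L)$;*
- *for a parallel answer and $L\ge2$, $q=\lfloor(T-K)b/\sigma\rfloor$, using width $O(b+\log^2n)$.*

*In the second case, if $q\ge s$, the model can also answer every parity question of Theorem 3.1.*

The constructions are in Appendix B. They are admissible when $M$ is a sufficiently large polynomial in $s,\lambda,T,b$, provided that $\lambda\ge\log^4M$ for readout and $\lambda\ge b\log^4M$ for a parallel answer.

To deduce Theorem 1.2, assume $T\ge K/\eta$ and $s\ge1/\eta$, and for readout also $b\ge\sigma/\eta$. These conditions only control rounding and the $K$ start-up steps. In both cases,
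$$q/s\ \ge\ (1-3\eta)\,Tb/S_j-\eta .$$
The right side is at least $\min\{1,Tb/S_j\}-\varepsilon$, and it is at least $1$ when $Tb\ge(1+\varepsilon)S_j$.

**Noisy Thoughts.** Suppose now that the top-layer state chooses an input $W_i$ to a memoryless channel, and $Z_i$ is the channel's output.

**Corollary 4.2.** *If the channel has capacity $C$, every admissible transformer with $j\ge1$ has expected accuracy at most $TC/S_j+\varepsilon$. Conversely, fix a discrete channel with $C>0$, and let $2\le L\le K$. Then $(1+\varepsilon)S_j/C+O(\log n)$ steps suffice for a parallel answer that is entirely correct with probability at least $1-1/n$.*

For example, take a latent vector of dimension $d'$ and squared norm at most $d'P$, add standard Gaussian noise, and round. Each such step contributes at most $\frac{d'}{2}\log(1+P)$ bits toward the threshold.

*Proof of Corollary 1.3.* Take $\varepsilon=1/4$. In each case we arrange that $j=1$ for the token model. By Theorem 3.1, an admissible token model with expected accuracy $1/2$ has
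$$T=\Omega(S_1/\log n)=\Omega(s\lambda).$$

*Multi-query attention.* Take $K=L+1$, $\lambda=\lceil\log^{c+3}M\rceil$ and $s=\lceil M^{1/(c+2)}\rceil$. Apply Theorem 4.1 with one layer and $b=s\sigma$. It gives an exact model with $K+1$ steps and width $d=s\cdot\mathsf{polylog}(n)$. A token model of the stated size with $T\le s$ is admissible for large $M$, which contradicts the bound above. Hence it needs more than $s$ steps.

*Vector-valued prompts.* Keep $K$ and $\lambda$, and take $u=\lceil M^{1/4}\rceil$ and $s=u\lambda^K$. Let each prompt position hold a vector of $s$ entries: the values $F_t(v,x)$ for $s$ consecutive cells $v$ and one pair $(t,x)$, or all of $F_0$.

Run the one-layer construction with $u$ roots per step, so that $T=K+\lambda^K$. A step requests at most $s$ consecutive cells of each generation. So it suffices to have one head for each generation and each residue of $v$ modulo $s$, with the corresponding entry as its value. The width is $d=O(s\log n)$.

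A token model of width $d\log^cn$ caches $O(s\log^{c+2}n)\le s\lambda$ bits per position. That is at most $\lambda$ bits per table entry, which is all that Lemma 3.3 needs of the cache. If $T\le s$, then also $BT\le M$. So the token model again needs more than $s$ steps.

*Unrestricted cache.* Take $K=L$, $s=1$ and $\lambda=\lceil d^{c+1}\rceil$, and let $M$ be the least power of two above $\lambda^{L+2}$. Theorem 4.1 with $b=\Theta(d)$ gives $T_0=O(S_1/d)$. For large $d$, a token model of width $d^c$ has $\kappa,B\le\lambda$, so it is admissible whenever $T\le S_1$. It therefore needs $\Omega(S_1/\log n)=\Omega(T_0d/\log n)$ steps. ∎

## References

Anonymous. The information bottleneck of chain-of-thought and how latent CoT overcomes it. Manuscript under double-blind review, n.d.

A. A. Bavandpour, X. Huang, M. Rofin, and M. Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. *ICML*, 2025.

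L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

X. Chen, C. T. Leong, W. Guo, J. Wang, W. Li, and X. Shen. What makes effective supervision in latent chain-of-thought: An information-theoretic analysis. arXiv:2606.20075, 2026.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

S. Hao, S. Sukhbaatar, D. Su, X. Li, Z. Hu, J. Weston, and Y. Tian. Training large language models to reason in a continuous latent space. arXiv:2412.06769, 2024.

B. Peng, S. Narayanan, and C. Papadimitriou. On limitations of the Transformer architecture. arXiv:2402.08164, 2024.

C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268, 2024.

N. Shazeer. Fast Transformer decoding: One write-head is all you need. arXiv:1911.02150, 2019.

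K. Tomlinson, T. Schnabel, A. Swaminathan, and J. Neville. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909, 2026.

E. Viola and A. Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. *Combinatorica*, 29(6), 2009.

K. Xu and I. Sato. A formal comparison between chain of thought and latent thought. arXiv:2509.25239, 2025.

Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44(4), 1998.

H. Zhu, S. Hao, Z. Hu, J. Jiao, S. Russell, and Y. Tian. Reasoning by superposition: A theoretical perspective on chain of continuous thought. arXiv:2505.12514, 2025.

## A Missing Proofs from Section 3

*Proof of Lemma 3.3.* Let $\Gamma_t$ consist of all cache entries of the positions that hold $F_t$. By causality it depends only on $F_{\ge t}$. Since $\kappa\le\lambda$, it fits in the allowed length.

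Suppose the history determines $h_i^{\ell-1}$ for some position $i>n$. The players can then pass the layer-$\ell$ accumulator of position $i$ through the prompt in one round. Since $B(T+A)\le M$, one round can do this for every thought position and every slot at once, and $Z$ fits in $M$ bits. Charlie can finish the accumulation himself as soon as he knows the layer-$(\ell-1)$ states of positions $n+1,\dots,i$.

For readout, the opening round is not used. The hint $Z$ determines the layer-$0$ states of all thought positions, and round $\ell$ computes their layer-$\ell$ states. This takes $L=K-j$ rounds.

For a parallel answer, the slots have fixed inputs, so the opening round can carry their layer-$1$ accumulators. Once Charlie receives $Z$, he knows layer $0$ of the thoughts and can finish layer $1$ of the slots. Round $\ell$ then carries layer $\ell$ of the thoughts and layer $\ell+1$ of the slots. After it, Charlie first finishes layer $\ell$ of the thoughts, and then uses those states to finish layer $\ell+1$ of the slots. This takes $L-1=K-j$ rounds. ∎

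*Proof of Lemma 3.6.* If $X$ is uniform, then $(F_{>t},y_t)$ is uniform, because the cells of generation $t$ read distinct entries of $F_t$ at addresses determined by the later tables in the prompt. Under $\nu$, the relative entropy of $X$ from uniform is at most $\eta^2s$. By data processing, $H(y_t\mid F_{>t})\ge S_t-\eta^2s$. Subadditivity then gives
$$\sum_{v\in[s_t]}\big(\mu_t-H(y_t(v)\mid F_{>t})\big)\le\eta^2s .$$
Let $\theta_v$ be the expected total variation distance between the conditional law of $y_t(v)$ given $F_{>t}$ and the uniform law. By the inequalities of Pinsker and Jensen, the average of $\theta_v$ over $v$ is at most $\sqrt{\eta^2s/s_t}\le\eta$.

Order the sublists. Call a pair $(\alpha,v)$ *repeated* if the symbol $y_t^\alpha(v)$ occurs at cell $v$ in an earlier sublist. Those earlier symbols form a set of size at most $N_t=\eta m_t$, which is independent of run $\alpha$ given $F_{>t}$. So $(\alpha,v)$ is repeated with probability at most $\eta+\theta_v$.

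The number of distinct pairs $(v,y_t^\alpha(v))$ in the whole list is at least the sum of these numbers over the sublists, minus the number of repeated pairs. Its expectation is therefore at least $(c-2\eta)N_ts_t$. ∎

*Proof of Theorem 3.1, part 3.* We use a standard list-decoding argument for XOR codes. Choose $\delta\in(0,1/2)$ with binary entropy $H_2(\delta)\le\varepsilon/2$, and choose $k$ with $(1-2\delta)^k\le\varepsilon^2/2$.

View $y_K$ as a vector in $\{\pm1\}^{S_K}$, and normalize all inner products by the number of coordinates. The correct answers to all questions form the vector $y_K^{\otimes k}$. Fix the answer randomness as before. The model's answers then form a sign vector $w$ determined by $V_K$.

Suppose the success probability exceeds $1/2+\varepsilon$. Then $\mathbb E\langle w,y_K^{\otimes k}\rangle>2\varepsilon$, so the event $\langle w,y_K^{\otimes k}\rangle\ge\varepsilon$ has probability at least $\varepsilon\ge2^{-\eta^2s}$. Condition on this event. Theorem 3.4 applies, and gives $H(y_K\mid V_K)\ge\varepsilon S_K$.

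Now fix $w$, and call $y$ a *candidate* if $\langle w,y^{\otimes k}\rangle\ge\varepsilon$. Take a maximal set of candidates $z_1,\dots,z_R$ whose pairwise inner products are at most $1-2\delta$ in absolute value. By Cauchy–Schwarz,
$$\varepsilon^2R^2\le\Big\|\sum_i z_i^{\otimes k}\Big\|^2\le R+\varepsilon^2R^2/2,$$
so $R\le2/\varepsilon^2$. By maximality, every candidate is within Hamming distance $\delta S_K$ of some $z_i$ or $-z_i$. The number of candidates is thus at most $(4/\varepsilon^2)\,2^{\varepsilon S_K/2}$. This is less than $2^{\varepsilon S_K}$, because $S_K\ge2a^2$. After the conditioning, $y_K$ is always a candidate, which contradicts the entropy bound. ∎

## B Missing Proofs from Section 4

**Lookups.** We use the usual retrieval head (see, e.g., Sanford et al., 2024). Give each of the $n'=O(n)$ positions a distinct name of $O(\log n)$ bits. The position holding $F_t(v,x)$ is named $(t,v,x)$, the one holding $F_0(v)$ is named $(0,v)$, and the other positions are named by their indices.

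A position's key is the $\pm1$ encoding of its name, and its value is a list of bits of its input. To fetch a position, use $\ln n'$ times its key as the query. Every other position scores at least $2\ln n'$ less, so the others have total softmax weight at most $1/n'$. Rounding the head's output recovers the requested bits, and precision $O(\log n)$ suffices.

The position-wise maps in the next proof only round, rearrange bits and compute indices.

*Proof of Theorem 4.1, readout.* Let $u=\min\{s,\lfloor b/\sigma\rfloor\}$. We may assume $u\ge1$. Divide the roots into consecutive groups of size $u$, the last one possibly smaller. Groups whose index is out of range are treated as empty.

We maintain the following invariant: for every $t=0,\dots,j$, the thought $Z_i$ contains the generation-$t$ descendants of group $i-1-t$. This takes at most $u\sigma\le b$ bits, and it holds trivially for $Z_1$.

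In layer $1$, position $n+i$ fetches generation $0$ of group $i$. It also fetches the children of every cell stored in $Z_i$, using one head per child. It then knows generation $t$ of group $i-t$ for $t=0,\dots,j+1$. The parts with $t\le j$ form $Z_{i+1}$.

Layers $2,\dots,L$ advance group $i-j-1$ from generation $j+1$ to generation $j+L=K$, and the result is read out. After $T$ steps, the first $T-j-1\ge T-K$ groups are finished.

Each layer uses at most $2u\lambda^K$ heads. They all share the same keys and values, of dimension $O(\log n)$, so $\kappa=O(\log^2n)$. Since $\sigma\ge\lambda^j\mu_j$, the width is $O(u\lambda^K\log n)=O(b\lambda^L)$. ∎

*Proof of Theorem 4.1, parallel answer.* Restrict attention to the descendants of the first $\min\{q,s\}$ roots. The model writes generations $1,\dots,j$ in order, $b$ bits per thought, and starts a new thought for each generation. This takes at most $q\sigma/b+K\le T$ steps.

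A $b$-bit piece of generation $t$ meets at most $b/\mu_t+2$ cells. The position that produces this piece fetches the parents of those cells in layer $1$. For $t=1$, the parents are in the prompt. For $t>1$, they occupy at most $b+O(\log n)$ consecutive bits of the CoT, and hence $O(1+(\log n)/b)$ earlier thoughts. Each thought is fetched by $\lceil b/\log n\rceil$ heads. In layer $2$, the position looks up the cells themselves. Altogether it uses $O(b/\log n+\log n)$ heads of dimension $O(\log n)$.

The slot for cell $v$ fetches its generation-$j$ ancestor from the CoT in layer $1$. The location of that ancestor depends only on $v$. In layers $2,\dots,L$, the slot performs the remaining $L-1=K-j$ lookups. A slot for a parity question does the same for its $k$ cells in parallel and outputs the parity of the requested bits. ∎

*Proof of Corollary 4.2.* For each $i$, the variables $(X,Z_{<i})\to W_i\to Z_i$ form a Markov chain. Hence
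$$I(X;Z)=\sum_iI(X;Z_i\mid Z_{<i})\le\sum_iI(W_i;Z_i)\le TC,$$
and Theorem 3.1 gives the first claim.

For the second claim we use the noisy-channel coding theorem (Gallager, 1968, Chapter 5). For a discrete memoryless channel and any fixed rate below capacity, there are codes of every large length $\ell$ with maximal error probability $2^{-\Omega(\ell)}$. Choose $\ell=\Theta(\log n)$ and a code with $b\ge(1-\eta)C\ell$ message bits and error probability at most $n^{-2}$.

Run the parallel-answer construction for all $s$ roots, replacing each thought by $\ell$ steps. Each of these steps computes the same $b$-bit message and sends one symbol of its codeword. A position that needs an earlier message fetches its $\ell$ channel outputs in layer $1$ and decodes them. The encoder and decoder are position-wise maps on $O(\log n)$ bits, and the width remains $O(\log^2n)$.

There are at most $K+s\sigma/b\le n$ messages, so all are decoded correctly with probability at least $1-1/n$. The number of steps is at most
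$$\ell\,(K+s\sigma/b)\le\frac{1+\eta}{1-\eta}\cdot\frac{S_j}{C}+K\ell\le(1+\varepsilon)\frac{S_j}{C}+O(\log n).\qquad∎$$
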